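# The Exact Recovery Threshold of Forward-Backward Matrix Completion with the Logarithmic Penalty

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper determines how much nonconvexity the penalty $a^{-1}\log(1+a\sigma)$ needs in order to complete a low-rank matrix from a given number of entries. We consider large products of Gaussian factors whose rank is a small fixed fraction of the dimension, scaled so that the nonzero singular values are close to one. The critical degree of freedom ratio is $(1+a)^2/((1+a)^2+2)$. Below this value, the plain Forward-Backward iteration with continuation, started at zero and with every backward step convex, reaches any prescribed accuracy at a geometric rate. Above it, the penalized functional has no critical point near the unknown matrix. The threshold increases from $1/3$ to $1$ with $a$, so in this regime the convexity of the backward step costs no samples.

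KEY WORDS: Matrix Completion, Nonconvex Minimization, Forward-Backward Splitting, Continuation, Phase Transition, Free Probability.

## 1. INTRODUCTION

Let $M$ be an $n\times n$ matrix of rank $r$ whose entries are known on a set $\Omega$. The difficulty of recovering $M$ is measured by the degree of freedom ratio $fr=r(2n-r)/|\Omega|$. A dimension count rules out the recovery of a generic $M$ when $fr>1$.

Lazzaro [1] applies Forward-Backward (FB) splitting, with decreasing values of $\lambda$, to

$$F(X)=\tfrac12\|\mathcal P_\Omega(X-M)\|_F^2+\lambda\sum_j\phi_a(\sigma_j(X)),\qquad \phi_a(z)=\frac1a\log(1+a|z|).\tag{1}$$

The penalty is that of the log-det heuristic [2]. Following [3], the parameter $a$ is restricted so that the backward step is a convex problem. It is proved in [1] that the iteration converges to some critical point. The experiments show much more, namely a relative error below $10^{-3}$ for $fr$ as large as $0.98$.

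We ask how large $a$ must be for a given $fr$, and whether the convexity restriction leaves enough room. For the test matrices of [1] with $r/n$ small, and with singular values scaled to be close to one, the threshold is

$$\beta^*(a)=\frac{(1+a)^2}{(1+a)^2+2}.\tag{2}$$

For example, $fr=0.98$ requires $a>\sqrt{98}-1\approx 8.9$.

### 1.1. Existing methods

The theory started in [4] now gives exact recovery of incoherent matrices from $O(nr\log n)$ entries by nuclear norm minimization [5, 6], and nearly the same bound for nonconvex methods [7]. These bounds do not identify a threshold in $fr$, and they exceed $n^2$ when $r/n$ is fixed. The estimate of [8] avoids the logarithm, but its error is small only when $fr$ is small.

Sharp constants are known for the nuclear norm with Gaussian measurements. There the threshold tends to $fr=1/3$ as $r/n\to0$ [9–11], which is the value $\beta^*(0)$.

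Message passing algorithms are expected to approach $fr=1$, on the basis of statistical physics calculations [12] and of experiments with random linear measurements [13]. They contain correction terms that FB does not have, and the assumptions behind the analysis in [14] are reported there to fail for entrywise sampling. For sparse vectors, the phase transition of the logarithmic penalty is studied in [15]. Continuation with nonconvex penalties is analyzed in [16] under restricted convexity assumptions, which do not give sharp constants.

To our knowledge, no exact recovery threshold has been proved for an uncorrected proximal iteration with a nonconvex spectral penalty.

### 1.2. Contribution and paper organization

We prove both sides of (2) and compute the error along the continuation path. The result holds for uniform sampling and for deterministic quasirandom patterns.

The proof adapts several known ideas. The limit $n\to\infty$ uses free probability [17] and diagram expansions in the spirit of [18, 19]. Our reference points are approximate fixed points of the kind arising in orthogonal message passing [20], and their contraction condition is analogous to that of [21]. Proving local convexity after conditioning on such a point is the idea of [22]. Lemma 3.1 is an operator form of the outlier computation in [23], and Lemma 4.3 follows the subgradient argument of [9].

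Section 2 states the result and Section 3 describes the limit problem. Section 4 proves recovery below the threshold and Section 5 proves the converse. Section 6 concludes. Three proofs are deferred to the appendices.

## 2. THE FORWARD-BACKWARD SCHEME AND ITS RECOVERY THRESHOLD

We fix $\beta\in(0,1)$ and a small $\rho>0$, set $s=\rho(2-\rho)/\beta$, and let $n\to\infty$ under the following assumptions.

**A1-** $M=M_LM_R^T/n$, where $M_L,M_R\in\mathbb R^{n\times r}$ have independent standard Gaussian entries and $r/n\to\rho$.

**A2-** $\Omega$ is independent of $M$. Viewed as a $0/1$ matrix, it satisfies $\|\Omega-s\mathbf 1\mathbf 1^T\|_2/n\to0$ in probability, where $\|\cdot\|_2$ is the spectral norm.

Thus $fr\to\beta$. Uniform sampling with $|\Omega|/n^2\to s$ satisfies A2. Under A1, $\|M\|_F^2/n\to\rho$, and the nonzero singular values have a limit law supported in $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. For singular values close to $\sigma$ instead of $1$, replace $a$ by $a\sigma$ and $\lambda$ by $\lambda/\sigma$ in what follows.

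For $a\lambda<1$, let $\Theta_{\lambda,a}$ be the proximity operator of $\lambda\phi_a$. It is an odd Lipschitz function, and it acts on a matrix through its singular values [1, Theorem 3.1].

**Algorithm 1 (FB with continuation)**

> Input: $\bar a>0$, $\mu>1$, $\tau\in(0,1)$, $K\in\mathbb N$. Set $X=0$.
>
> For $i=0,1,2,\dots$
>
> 1. Set $\Lambda_i=\frac32\tau^i$, $\lambda_i=s\Lambda_i$ and $a_i=a(\Lambda_i)$, where $a(\Lambda)=\min\{\bar a,\,2/(3\Lambda)\}$.
> 2. Repeat $K$ times: $X\leftarrow\Theta_{\lambda_i/\mu,\,a_i}\big(X-\frac1\mu\mathcal P_\Omega(X-M)\big)$.
> 3. Set $\widehat X_i=X$.

Since $a_i\lambda_i\le2s/3<\mu$, every backward step is strongly convex. The rank is not an input.

For $x\in[0,1)$ we put

$$\delta=1-x,\qquad\gamma=1-\beta x,\qquad t=\frac{\beta\delta^2}{2\gamma},\qquad p=\delta+t.\tag{3}$$

Note that $\delta\le\gamma\le1$ and $t\le\delta/2$. We define $x(\Lambda)=0$ for $\Lambda\ge1+\beta/2$. For smaller $\Lambda>0$, we let $x(\Lambda)$ be the solution of

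$$\gamma\,p\,\big(1+a(\Lambda)x\big)=\Lambda,\tag{4}$$

which is unique by Lemma 4.1.

**Theorem 2.1**

Let $\beta\in(0,1)$, $\bar a>0$ and $\mu>1$, and assume A1 and A2.

(i) Let $\beta<\beta^*(\bar a)$. There is a constant $C$ such that, for every $\varepsilon>0$, there are $\tau_0<1$, $K_0$ and $\rho_0>0$ with the following property. Fix $\rho<\rho_0$, $\tau\in[\tau_0,1)$ and $K\ge K_0/s$. Then, for every $i$, the relative error $\|\widehat X_i-M\|_F/\|M\|_F$ converges in probability to a number $\mathcal E_i$, and

$$\mathcal E_i\le C\tau^i,\qquad\left|\mathcal E_i-\frac{1-x(\Lambda_i)}{\sqrt{1-\beta x(\Lambda_i)}}\right|\le\varepsilon.\tag{5}$$

(ii) Let $\beta>\beta^*(\bar a)$. For every sufficiently small $\rho$ there is $c>0$ such that the following holds with probability tending to one. For all $\lambda>0$ and all $a\in(0,\bar a]$, every critical point $X$ of (1) on $\mathbb R^{n\times n}$ satisfies $\|X-M\|_F\ge c\|M\|_F$.

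In case (i), $\rho$ stays fixed while $\mathcal E_i\to0$. With $\tau=\tau_0$ and $K=\lceil K_0/s\rceil$, accuracy $\epsilon$ takes $O(s^{-1}\log(1/\epsilon))$ iterations.

## 3. THE MATRIX COMPLETION PROBLEM IN THE LARGE DIMENSION LIMIT

### 3.1. The limit of the sampling operator

We work in a von Neumann algebra with a faithful normal tracial state $\operatorname{tr}$. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$, $\|\cdot\|$ for the corresponding $L^2$ norm, and $\|\cdot\|_\infty$ for the operator norm.

**Proposition 3.1**

There exist such an algebra, a closed real subspace $\mathcal H$ of self-adjoint elements of its $L^2$ space, an element $M\in\mathcal H$, a closed subspace $\mathcal C\subset\mathcal H$ with orthogonal projection $\Pi$, and an isometry $J$ of $\mathcal C^\perp$ onto $\mathcal C$, with the following properties.

(a) The law of $M$ is the symmetrized limit law of the singular values in A1. Every $W\in\mathcal C$ is centered semicircular, so $\|W\|_\infty=2\|W\|$. Pairwise orthogonal elements of $\mathcal C$, together with $M$, are free.

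(b) $\mathcal H$ is stable under odd Lipschitz functions. It contains $f(M)Wf(M)$ for $W\in\mathcal C$ and $f$ even and continuous.

(c) Let $P$ be the orthogonal projection defined by

$$PD=\sqrt s\,J^{-1}w+\sqrt{1-s}\,w,\qquad w=\sqrt s\,J\Pi^\perp D+\sqrt{1-s}\,\Pi D.\tag{6}$$

There is a notion of convergence $X_n\rightsquigarrow X$ of random matrices to elements of $\mathcal H$ such that:

- the matrices of A1 converge to $M$, and every element of $\mathcal H$ is a limit;
- it is preserved by linear combinations and by odd Lipschitz functions;
- it implies $\mathcal P_\Omega X_n\rightsquigarrow PX$;
- it implies $n^{-1}\|X_n\|_F^2\to\|X\|^2$ and $n^{-1}\sum_jf(\sigma_j(X_n))\to\operatorname{tr}f(X)$ in probability, for every even Lipschitz $f$.

The proof is in Appendix A. By (c), it is enough to study Algorithm 1 in $\mathcal H$, where $\mathcal E_i=\|\widehat X_i-M\|/\sqrt\rho$. From now on $o(\cdot)$ and $O(\cdot)$ refer to $\rho\to0$, so that $s/\rho\to\alpha:=2/\beta$. For small $\rho$, (6) gives

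$$\|PD\|=\|w\|,\qquad\|\Pi^\perp PD\|=\sqrt s\,\|PD\|,\qquad\|\Pi D\|\le2\big(\|PD\|+\sqrt s\,\|D\|\big).\tag{7}$$

### 3.2. Subgradients and the FB step

Left multiplication by $X$ and right multiplication by $Y$ commute on $L^2$. Their joint spectral measure in the vector $1$ satisfies $\operatorname{tr}(f(X)g(Y))=\int f(z)g(z')$, so scalar inequalities carry over to $\mathcal H$. For example, $\|f(X)-f(Y)\|\le\operatorname{Lip}(f)\|X-Y\|$.

Let $R(X)=\operatorname{tr}\phi_a(X)$. Let $\partial R(X)$ be the set of $G\in\mathcal H$ that commute with $X$ and whose joint spectrum with $X$ lies in the graph of $\partial\phi_a$. Since $\phi_a(z)+az^2/2$ is convex,

$$R(Y)\ge R(X)+\langle G,Y-X\rangle-\tfrac a2\|Y-X\|^2,\qquad G\in\partial R(X).\tag{8}$$

For $a\lambda<1$ and any $Z\in\mathcal H$, the element $X=\Theta_{\lambda,a}(Z)$ satisfies $Z-X\in\lambda\partial R(X)$. By Minty's theorem, $\partial R(X)+aX$ is therefore the whole subdifferential of the continuous convex function $R+\frac a2\|\cdot\|^2$.

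Put $F(X)=\frac12\|P(X-M)\|^2+\lambda R(X)$. If $a\lambda\le2s/3$ and $\xi\in\partial F(X)$, then

$$F(Y)\ge F(X)+\langle\xi,Y-X\rangle+\tfrac12\|P(Y-X)\|^2-\tfrac s3\|Y-X\|^2.\tag{9}$$

Let $Q=\mu I-P$ and $\|D\|_Q^2=\langle D,QD\rangle$. An FB step $X\mapsto X^+$ satisfies $\xi:=Q(X-X^+)\in\partial F(X^+)$. Expanding a square and using (9) we obtain, for small $s$ and every $Y$,

$$\|X^+-Y\|_Q^2\le\|X-Y\|_Q^2-2\langle\xi,X^+-Y\rangle,\qquad F(X^+)\le F(X)-\frac{\|\xi\|^2}{2\mu}.\tag{10}$$

### 3.3. Semicircular perturbations of $M$

**Lemma 3.1**

Let $W\in\mathcal C$, with $t=\|W\|^2$ in a fixed compact subset of $(0,1)$. The following statements hold uniformly as $\rho\to0$.

(a) The spectrum of $M+W$ lies within $o(1)$ of $[-2\sqrt t,2\sqrt t]\cup\{\pm(1+t)\}$. The spectral projections $e_\pm$ of the two outer parts have trace $\rho/2$.

(b) Put $e=e_++e_-$ and $N=e_+-e_-$. Then $eMe=(1-t)N+o(1)$ and $eWe=2tN+o(1)$ in operator norm.

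(c) Put $B_{\rm off}=eBe^\perp+e^\perp Be$ and $\mathcal LB=\sum_\pm(T_\pm Be_\pm+e_\pm BT_\pm)$, where $T_\pm$ is the inverse of $1+t\mp(M+W)$ on the range of $e^\perp$, extended by zero. For every unit $S\in\mathcal C$ orthogonal to $W$, we have $\|eSe\|=\rho$, $\langle M_{\rm off},\mathcal LS\rangle=0$, and

$$\frac{\langle M_{\rm off},\mathcal LM\rangle}\rho\to2t,\qquad\frac{\langle S_{\rm off},\mathcal LS\rangle}\rho\to2,\qquad\frac{\|\mathcal LS\|^2}\rho\to\frac2{1-t}.$$

(d) The derivative of $N$ with respect to $W$ in a unit direction $S\in\mathcal C$ has squared norm $O(\rho)$. This squared norm is $(2/(1-t)+o(1))\rho$ if $S\perp W$.

The proof is in Appendix B.

## 4. CONVERGENCE ANALYSIS

In this section $\beta<\beta^*(\bar a)$, $\lambda=s\Lambda$, $a=a(\Lambda)$ and $x=x(\Lambda)$. We show that:

I- each $F$ has an explicit approximate critical point $X^*$ (Lemma 4.2);

II- near $X^*$, small subgradients of $F$ satisfy a strong monotonicity inequality (Proposition 4.1);

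III- the FB iterates are attracted to $X^*$ (Proposition 4.2);

IV- near $M$, the iterates are attracted to within $O(\Lambda\sqrt\rho)$ of $M$ (Lemma 4.3).

Points I–III are uniform in $\Lambda\in[\underline\Lambda,3/2]$, where $\underline\Lambda\in(0,1)$ will be fixed at the end. On this interval $\delta$ and $t$ are bounded away from zero, by (4). Constants may depend on $\beta,\bar a,\mu,\underline\Lambda$, but not on $\rho$.

We start with a scalar lemma, proved in Appendix C. Put

$$\ell=\Lambda/\gamma,\qquad\Gamma=\{(z,y):y\in z+\ell\,\partial\phi_a(z)\}.$$

The graph $\Gamma$ need not be monotone, because $a\ell$ may exceed one. It is, however, monotone with respect to the points that we need.

**Lemma 4.1**

The function $x(\Lambda)$ is well defined and continuous, and $(x,1+t)\in\Gamma$. There are $c,C>0$ such that:

(a) $|y|\ge2\sqrt t+2c$ whenever $(z,y)\in\Gamma$ and $z\ne0$;

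(b) if $(z^*,y^*)=\pm(x,1+t)$, or if $z^*=0$ and $|y^*|\le2\sqrt t+c$, then every $(z,y)\in\Gamma$ satisfies $z-z^*=k\,(y-y^*)$ for some $k\in[0,C]$.

For $W\in\mathcal C$ with $\|W\|^2=t$, let $N$ be as in Lemma 3.1 and put $A=\Pi^\perp(M-xN)$.

**Lemma 4.2**

For small $\rho$ there is exactly one such $W$ with $JA/\|A\|=W/\sqrt t$. For this $W$ define

$$X^*=xN,\qquad Z^*=(1+t)N+e^\perp(M+W),\qquad\xi^*=P(X^*-M)+\gamma s(Z^*-X^*).$$

Then $\xi^*\in\partial F(X^*)$, and

$$\|\Pi^\perp\xi^*\|=o(s\sqrt\rho),\qquad\|\Pi\xi^*\|=o(s),\tag{11}$$

$$\frac{\|X^*-M\|^2}\rho\to\frac{\delta^2}\gamma,\qquad\frac{F(X^*)}{s\rho}\to\frac{\gamma\delta^2}2+\Lambda\phi_a(x).\tag{12}$$

Moreover, $X^*/\sqrt\rho$ is a Lipschitz function of $x$, uniformly in $\rho$.

*Proof:* By freeness, $\Pi M=0$ and $\Pi N$ is a multiple of $W$. Lemma 3.1(b) and (3) give

$$xN-M=-A+bW,\qquad b=(2x+o(1))\rho=(1-\gamma+o(1))s,$$

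$$\|A\|^2=(\delta^2+2xt+o(1))\rho=(\delta^2/\gamma+o(1))\rho=(1+o(1))\,st.\tag{13}$$

The number $\|A\|$ does not depend on the direction of $W$. Consider the map $W/\sqrt t\mapsto JA/\|A\|$ of the unit sphere of $\mathcal C$ into itself. By Lemma 3.1(d), its squared Lipschitz constant for the geodesic distance is at most

$$\frac{2x^2t\rho}{(1-t)st}+o(1)=\frac{\beta x^2}{1-t}+o(1).$$

Since $1-t\ge x$, we have

$$\beta x^2/(1-t)\le\beta<1.\tag{14}$$

The map is therefore a contraction and has a unique fixed point. By Lemma 3.1(d) the map is uniformly Lipschitz in $x$. Hence so are its fixed point and $X^*/\sqrt\rho$.

By Lemmas 3.1(a) and 4.1, the joint spectrum of $(X^*,Z^*)$ lies in $\Gamma$. Since $\lambda=\gamma s\ell$, this gives $\xi^*\in\partial F(X^*)$.

At the fixed point $JA=(1+o(1))\sqrt s\,W$, so (6) yields

$$P(X^*-M)=-(\gamma+o(1))sA-(\gamma+o(1))sW,$$

where the two error terms are scalars. Also $Z^*-X^*$ differs from $A+(1-b)W$ by $o(\sqrt\rho)$ in norm. These relations and (13) give (11) and (12). □

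From (7) and (11) it follows that, uniformly in $D\in\mathcal H$,

$$|\langle\xi^*,D\rangle|\le o(1)\big(s\rho+s\|D\|^2+\|PD\|^2\big).\tag{15}$$

The next proposition is the main step.

**Proposition 4.1**

There are $c,\epsilon_0>0$ such that, for small $\rho$, the following holds. If $\xi\in\partial F(X)$, $D=X-X^*$, $\|D\|\le\epsilon_0\sqrt\rho$ and $\|\xi\|\le\epsilon_0s\sqrt\rho$, then

$$\langle\xi-\xi^*,D\rangle\ge cs\|D\|^2.$$

*Proof:* Otherwise there is a sequence with $\rho\to0$, along which $\Lambda$ converges, such that

$$0<d:=\|D\|/\sqrt\rho\to0,\qquad\|\xi\|=o(s\sqrt\rho),\qquad\mathcal T:=\langle\xi-\xi^*,D\rangle\le o(s\|D\|^2).$$

Write $\xi=P(X-M)+\gamma s(Z-X)$, so that $(X,Z)$ has joint spectrum in $\Gamma$. With $\Delta=Z-Z^*$ we have

$$\xi-\xi^*=PD+\gamma s(\Delta-D),\qquad\mathcal T=\|PD\|^2+\gamma s\big(\langle\Delta,D\rangle-\|D\|^2\big).\tag{16}$$

*Step 1: first bounds.* Regard the coefficient $k$ of Lemma 4.1(b) as a function of $(z,y,z^*,y^*)$, with $k=0$ when $y=y^*$. Apply it to the left multiplications by $X,Z$ and the right multiplications by $X^*,Z^*$. This gives an operator $\mathcal K$ on $L^2$ with $0\le\mathcal K\le C$ and

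$$\mathcal K(ZY-YZ^*)=XY-YX^*\qquad\text{for all bounded }Y.\tag{17}$$

In particular $\mathcal K\Delta=D$, so $\langle\Delta,D\rangle\ge\|D\|^2/C$. Then (16) and (7) give

$$\langle\Delta,D\rangle=O(\rho d^2),\qquad\|PD\|+\|\Pi D\|=O(\rho d).$$

Solving the first identity of (16) for $\Delta$, and using (7) and (11), we get

$$\|\Pi^\perp\Delta\|=o(\sqrt\rho),\qquad\|\Pi\Delta\|_\infty=2\|\Pi\Delta\|=o(1).\tag{18}$$

In the spectral representation $\langle\Delta,D\rangle=\int(y-y^*)(z-z^*)$ the integrand is nonnegative. By Lemma 4.1(a) it is at least $c|z|$ when $y^*$ lies in the central part of the spectrum. Hence $\operatorname{tr}(|X|e^\perp)=O(\rho d^2)$. Whenever $\|B\|_\infty=O(1)$, it follows that

$$|\langle e^\perp Be^\perp,D\rangle|\le\|B\|_\infty\operatorname{tr}(|X|e^\perp)=o(\rho d).\tag{19}$$

*Step 2: the action of $\mathcal K$ on off-diagonal blocks.* Let $\|B\|_\infty=O(1)$ and put

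$$Y=\sum_\pm\pm(e_\pm BT_\pm-T_\pm Be_\pm).$$

Then $[Z^*,Y]=B_{\rm off}$ and $[X^*,Y]=x\mathcal LB$. Also $\|Y\|_\infty=O(1)$ and $\|Y\|=O(\sqrt\rho)$. By (17) and (18),

$$\|\mathcal KB_{\rm off}-x\mathcal LB\|=\|DY-\mathcal K(\Delta Y)\|=o(\sqrt\rho).\tag{20}$$

*Step 3: reduction to four numbers.* Choose a unit $S\in\mathcal C$ orthogonal to $W$ such that $\Pi D\in\operatorname{span}(W,S)$ and $\langle S,D\rangle\ge0$. After passing to a subsequence, the bounded quantities

$$\frac{\langle N,D\rangle}{\rho d},\qquad\frac{\langle M_{\rm off},D\rangle}{\rho d},\qquad\frac{\langle S_{\rm off},D\rangle}{\rho d},\qquad\frac{\langle\Delta,D\rangle}{\rho d^2}$$

converge to $u_1,u_2,u_3$ and $\kappa>0$. From here on, the quantities in (3) denote their limits.

Since $e$ commutes with $M+W$, we have $W_{\rm off}=-M_{\rm off}$. Lemma 3.1 and (19) then give

$$\frac{\langle A,D\rangle}{\rho d}\to v_1:=(\delta-t)u_1+u_2,\qquad\frac{\langle W,D\rangle}{\rho d}\to2tu_1-u_2,\qquad\frac{\langle S,D\rangle}{\rho d}\to u_3.$$

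Consider $w/(\rho d)$, with $w$ as in (6). Because $JA/\|A\|=W/\sqrt t$ and (13) holds, its component along $W/\sqrt t$ tends to

$$(v_1+2tu_1-u_2)/\sqrt t=pu_1/\sqrt t.$$

Its part orthogonal to $W$ is the sum of two vectors whose norms tend to $v_2:=(\alpha-v_1^2/t)^{1/2}$ and to $u_3$. Dividing (16) by $(\rho d)^2$, we obtain

$$0\ge\frac{p^2u_1^2}t+(v_2-u_3)^2+\gamma\alpha\kappa-\gamma\Big(\frac{v_1^2}t+v_2^2\Big).\tag{21}$$

Now use the semi-inner product $\rho^{-1}\langle\cdot,\mathcal K\cdot\rangle$. By (20) and Lemma 3.1(c), $M_{\rm off}$ and $S_{\rm off}$ are asymptotically orthogonal, with squared norms tending to $2tx$ and $2x$. Their products with $\Delta/d$ tend to $u_2$ and $u_3$, and the squared norm of $\Delta/d$ tends to $\kappa$.

*Step 4: the contradiction.* If $x=0$, the Cauchy–Schwarz inequality gives $u_2=u_3=0$. Then (21) reads $0\ge4u_1^2+\alpha\kappa$, which is false.

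If $x>0$, Bessel's inequality gives

$$\kappa':=\kappa-\frac{u_2^2}{2tx}-\frac{u_3^2}{2x}\ge0.$$

We use $\alpha/(2x)=1/(1-\gamma)$, $p^2-(\delta-t)^2=4\delta t$, and the identity

$$(v-u)^2-\gamma v^2+\frac{\gamma u^2}{1-\gamma}=\frac{((1-\gamma)v-u)^2}{1-\gamma}.$$

With these, (21) becomes

$$0\ge4\delta u_1^2+\frac{((1-\gamma)v_1-u_2)^2}{t(1-\gamma)}+\frac{((1-\gamma)v_2-u_3)^2}{1-\gamma}+\gamma\alpha\kappa'.$$

All four terms must vanish. Hence $u_1=u_2=0$, $u_3^2=(1-\gamma)^2\alpha=2\beta x^2$, and $\kappa'=0$.

The last equality says that $\Delta/d-\frac{u_3}{2x}S_{\rm off}$ has seminorm tending to zero. Applying $\mathcal K$ and (20), we get $\|D/d-\frac{u_3}2\mathcal LS\|=o(\sqrt\rho)$. Comparing norms by Lemma 3.1(c) gives $1=\beta x^2/(1-t)$, which contradicts (14). □

Adding (9) at $X$ and at $X^*$ gives $\langle\xi-\xi^*,D\rangle\ge\|PD\|^2-\frac23s\|D\|^2$ for all $X$. Combining this with (15), and then also with Proposition 4.1, we obtain

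$$\langle\xi,D\rangle\ge-s\|D\|^2-o(s\rho)\quad\text{always},\tag{22}$$

$$\langle\xi,D\rangle\ge cs\|D\|^2-o(s\rho)\quad\text{under the hypotheses of Proposition 4.1}.\tag{23}$$

Inequality (23) says nothing about steps with a large subgradient. Such steps decrease $F$ substantially, so we use the Lyapunov function

$$V(X)=\|X-X^*\|_Q^2+\frac{\mu-1}s\big(F(X)-F(X^*)\big).$$

**Proposition 4.2**

There are $c,\eta>0$ such that, for small $\rho$, $V(X)\ge c\|X-X^*\|^2-o(\rho)$ for all $X$, and

$$V(X)\le\eta\rho\quad\Longrightarrow\quad(1+cs)V(X^+)\le V(X)+o(s\rho).\tag{24}$$

*Proof:* The lower bound follows from (9) at $X^*$ and (15).

Let $D=X^+-X^*$ and let $\xi$ be as in (10). By (9) at $X^+$,

$$V(X^+)\le C\big(\|D\|^2+\|\xi\|^2/s^2\big).\tag{25}$$

If $V(X)\le\eta\rho$, the lower bound, (10) and (22) give $\|D\|\le C\sqrt{\eta\rho}$ for small $\rho$, with $C$ independent of $\eta$. By (10),

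$$V(X)-V(X^+)\ge2\langle\xi,D\rangle+\frac{\mu-1}{2\mu s}\|\xi\|^2.$$

Take $\eta$ small. If $\|\xi\|\le\epsilon_0s\sqrt\rho$, then (23) applies. Otherwise $\|D\|\le C\sqrt\eta\,\|\xi\|/(\epsilon_0s)$, and the second term dominates the first. In both cases

$$V(X)-V(X^+)\ge cs\big(\|D\|^2+\|\xi\|^2/s^2\big)-o(s\rho).$$

Together with (25), this proves (24). □

We now turn to point IV. Let $q$ be the support projection of $M$, and set $\phi_a'(0)=0$.

**Lemma 4.3**

Let $a=\bar a$. There is $c_0>0$, depending only on $\beta$ and $\bar a$, such that for small $\rho$, all $\lambda>0$, all $E\in\mathcal H$ and all $\xi\in\partial F(M+E)$,

$$\langle\xi,E\rangle\ge\lambda\big(2c_0\sqrt\rho\,\|E\|-\bar a\|E\|^2\big)-\lambda^2/16.$$

*Proof:* Choose a unit $S\in\mathcal C$ with $\langle S,E\rangle=\|\Pi E\|$. Since $\|S\|_\infty=2$, the element $G=\phi_a'(M)+\frac12q^\perp Sq^\perp$ belongs to $\partial R(M)$. By freeness,

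$$\|2G-S\|^2=4\|\phi_a'(M)\|^2+2\rho-\rho^2=\Big(2+\frac4{(1+\bar a)^2}+o(1)\Big)\rho.$$

From (6) and (7), $\sqrt s\,\|E\|\le\|PE\|+(1+\sqrt s)\|\Pi E\|$. The hypothesis $\beta<\beta^*(\bar a)$ is equivalent to $\alpha>2+4/(1+\bar a)^2$. Therefore, for a suitable $c_0$,

$$2\langle G,E\rangle\ge\|\Pi E\|-\|2G-S\|\,\|E\|\ge4c_0\sqrt\rho\,\|E\|-\|PE\|.$$

By (8) at $M$ and at $M+E$,

$$\langle\xi,E\rangle\ge\|PE\|^2+\lambda\langle G,E\rangle-\lambda\bar a\|E\|^2.$$

It remains to use $\|PE\|^2-\frac\lambda2\|PE\|\ge-\lambda^2/16$. □

**Proof of Theorem 2.1(i):** Put

$$c_1=\frac{c_0}{\sqrt\mu},\qquad L=\max\Big\{\frac1{4\beta c_1},\frac{2\sqrt\mu}{(1-\beta)^{3/2}}\Big\},\qquad h=\frac{\|X-M\|_Q}{\Lambda\sqrt\rho}.$$

Fix $\underline\Lambda$ so small that

$$\bar a\underline\Lambda\le2/3,\qquad3L\bar a\underline\Lambda\le c_0\sqrt{\mu-1},\qquad L\underline\Lambda\le\varepsilon\sqrt{\mu-1}.$$

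We take $\tau_0\ge1/2$ and show that $h\le L$ at the end of every stage. This gives the first estimate in (5).

*Stages with $\Lambda_i\ge\underline\Lambda$.* Let $F_i,V_i,X_i^*$ correspond to $\Lambda_i$. Since $x(3/2)=0$, we start with $X=X_0^*=0$ and $V_0=0$.

If stage $i$ starts with $V_i\le\eta\rho$, then (24) shows that this bound persists and that

$$V_i(\widehat X_i)\le(1+cs)^{-K}\eta\rho+o(\rho).\tag{26}$$

We have $F_{i+1}\le F_i$, because $\lambda_i$ decreases and $a_i$ does not. By Lemma 4.2 and the uniform continuity of $x(\Lambda)$, it follows that

$$V_{i+1}(\widehat X_i)\le V_i(\widehat X_i)+\eta\rho/2$$

whenever $\Lambda_{i+1}\ge\underline\Lambda$, $\tau_0$ is close to one and $\rho$ is small. For large $K_0$, induction gives (26) at all these stages.

Increasing $K_0$ and decreasing $\rho_0$, we obtain from (26), Proposition 4.2 and (12) that

$$|\mathcal E_i-\delta/\sqrt\gamma|\le\min\{\varepsilon,\underline\Lambda\}.$$

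By the definition of $x(\Lambda)$ we have $\delta\gamma\le\Lambda$, so $\delta/\sqrt\gamma\le(1-\beta)^{-3/2}\Lambda$. Hence $h\le L$.

*Stages with $\Lambda_i<\underline\Lambda$.* Here $a_i=\bar a$, and by induction the stage starts with $h\le2L$. Consider one step from a point with $h\le2L$, and let $E=X^+-M$. By (10) and Lemma 4.3,

$$h_+^2\le h^2+\frac s{4\beta}-\frac{2s}{\Lambda\rho}\big(2c_0\sqrt\rho\,\|E\|-\bar a\|E\|^2\big).$$

The right side is at most $h^2+O(s)(1+h_+^2)$, so $h_+\le3L$ for small $\rho$. The choice of $\underline\Lambda$ then gives $\bar a\|E\|\le c_0\sqrt\rho$, and therefore

$$h_+^2\le h^2-s\Big(2c_1h_+-\frac1{4\beta}\Big).$$

Thus either $h_+\le L$ or $h_+^2\le h^2-sc_1L$. If $K_0\ge3L/c_1$, the stage ends with $h\le L$.

At these stages both $\mathcal E_i$ and $\delta/\sqrt\gamma$ lie in $[0,\varepsilon]$, which completes the proof of (5). □

## 5. ABSENCE OF CRITICAL POINTS NEAR $M$ ABOVE THE THRESHOLD

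**Proof of Theorem 2.1(ii):** Let $a\in[0,\bar a]$, with $\phi_0(z)=|z|$. We claim that for small $\rho$, uniformly in $a$, no $G\in\partial R(M)$ lies in the range of $P$.

Suppose that one does. Put $W=\Pi G$ and $t=\|W\|^2\le1$. By (6),

$$\|G-W\|^2=\frac{st}{1-s}=O(\rho).$$

Soft thresholding at level $1$ annihilates $G$, so it maps $W$ to an element of norm $o(1)$. Since $W$ is semicircular of radius $2\sqrt t$, this forces $t\le1/4+o(1)$.

Next, $G=\phi_a'(M)+q^\perp Gq^\perp$. Discarding the block $q^\perp(G-W)q^\perp$ and using freeness,

$$\frac{st}{1-s}\ge\|\phi_a'(M)\|^2+(2\rho-\rho^2)t.$$

Dividing by $\rho$ gives $(\alpha-2)/4\ge(1+\bar a)^{-2}-o(1)$. This contradicts $\beta>\beta^*(\bar a)$ and proves the claim.

Fix such a $\rho$. The set $\partial R(M)$ is convex and weakly compact, so it can be strictly separated from the range of $P$. Thus $R$ has a negative directional derivative at $M$ along some $H\in\ker P$. After scaling $H$,

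$$R(M+H)+\tfrac a2\|H\|^2\le R(M)-4c\tag{27}$$

for some $c>0$.

We return to matrices, with $R=n^{-1}\sum_j\phi_a(\sigma_j)$ and $\|\cdot\|=n^{-1/2}\|\cdot\|_F$. Choose $H_n\rightsquigarrow H$. Replacing $H_n$ by $H_n-\mathcal P_\Omega H_n$, we may assume that it vanishes on $\Omega$. With probability tending to one, (27) holds for $H_n$ with $3c$ in place of $4c$. Since $|\partial_a\phi_a(z)|\le z^2/2$, it then holds with $2c$ for all parameters in a fixed neighborhood of $a$.

At a critical point $X$ of (1), some subgradient of $R$ is supported on $\Omega$, and hence is orthogonal to $H_n$. Inequality (8), which also holds for matrices, gives

$$R(X+H_n)+\tfrac a2\|H_n\|^2\ge R(X).$$

Since $R$ is $1$-Lipschitz, comparison with (27) yields $\|X-M\|\ge c$. Finitely many of these neighborhoods cover $[0,\bar a]$, and the result follows. □

## 6. CONCLUSIONS

For Gaussian factors of small relative rank, FB with continuation succeeds when $fr<\beta^*(\bar a)$, and no critical point is close to $M$ when $fr>\beta^*(\bar a)$. Every ratio $fr<1$ is therefore reached with a finite $\bar a$ and with convex backward steps.

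The theorem has limits. It gives any fixed accuracy as $n\to\infty$, which matches the success criterion of [1], but not exact recovery at finite $n$. The constants $\rho_0$ and $\tau_0$ are not explicit, so the particular experiments of [1] are not covered. The proof uses the near equality of the nonzero singular values, and it does not treat the rank truncation or the acceleration of [1].

## A. PROOF OF PROPOSITION 3.1

*The limit space.* We define letters and words recursively. The symbol $y$ is a letter, and a word is a finite string of letters. A word is *bare* if it is $y$, or if its number of letters is odd and at least three. Each bare word $w$ gives a new letter $[w]$, called a *bracket*. Let $w^*$ be the mirror image of $w$. Every letter contains an odd number of symbols $y$.

On the full Fock space with the words as orthonormal basis, let a letter $l$ act as the creation operator of $l$ plus the annihilation operator of $l^*$. We use the following standard facts [17, 24].

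- The vacuum state is a faithful trace.
- Self-adjoint linear combinations of letters are semicircular, and orthogonal ones are free.
- For each word $w$ there is a real polynomial $U_w$ in the letters, with the parity of $w$, that maps the vacuum to $w$. These form an orthonormal basis of $L^2$, and $U_w^*=U_{w^*}$.
- $\operatorname{tr}(U_{w_1}\cdots U_{w_m})$ counts the noncrossing pairings of the letters in which every pair has the form $(l,l^*)$ and no pair lies inside one word.

Let $\mathcal H$ be the closed real span of the elements $U_w+U_{w^*}$ with $w$ odd. Let $\mathcal C$ be the part spanned by single brackets, and put $JU_w=U_{[w]}$ for bare $w$. Let $M=g(y)$, where $g$ is the odd nondecreasing function that carries the semicircle law to the symmetrized limit law in A1. Then (a) holds, and (b) follows by polynomial approximation.

*The matrices.* By passing to subsequences and conditioning, we may assume that $\Omega$ is deterministic. We identify an $n\times n$ matrix $X$ with the symmetric matrix $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, and use the normalized trace $\operatorname{tr}_n$ and its $L^2$ norm $\|\cdot\|_n$. Let $Y$ have independent $N(0,1/n)$ entries, and put $\zeta_{ij}=(\Omega_{ij}-s)/\sqrt{s(1-s)}$.

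Regard a word $w$ containing $k$ symbols $y$ as a path $0,1,\dots,k$. Each pair of brackets, at any depth, defines an arc $(u,v)$ joining the two ends of the subpath that it encloses. Different pairs of brackets give different arcs. Define

$$I_w(i,j)=\sum\ \prod_{m=1}^kY_{i_{m-1}i_m}\prod_{\text{arcs }(u,v)}\zeta_{i_ui_v},$$

where the sum runs over distinct indices $i=i_0,\dots,i_k=j$. For bare $w$, $I_{[w]}$ is the entrywise product of $\zeta$ and $I_w$. Hence

$$\mathcal P_\Omega I_w=sI_w+\sqrt{s(1-s)}\,I_{[w]},\qquad\mathcal P_\Omega I_{[w]}=\sqrt{s(1-s)}\,I_w+(1-s)I_{[w]}.\tag{28}$$

These are exactly the relations (6). We claim that, in probability,

$$\operatorname{tr}_n(I_{w_1}\cdots I_{w_m})\to\operatorname{tr}(U_{w_1}\cdots U_{w_m}).\tag{29}$$

The weights $\zeta$ are bounded and deterministic. As in the moment proof of Wigner's theorem, the variance tends to zero, and only closed walks that traverse each edge of a tree once in each direction contribute to the limit of the mean. Each word must follow a simple path in that tree.

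Average over the labels of the vertices of the tree. In a product of entries of $\Omega$ attached to distinct pairs of vertices, A2 allows us to replace one factor at a time by $s$. Thus the weights of distinct pairs behave in the limit as independent variables with mean zero and variance one. In a nonzero contribution, every arc must therefore occur at least twice.

Consider a bracket $l$ among the letters of $w_1,\dots,w_m$. Its outer arc must occur in another of these letters, $l'$. Paths in a tree are unique, so the path of $l'$ contains that of $l$. The letter $l'$ is a bracket too, so its path is contained in that of a letter $l''\ne l'$. No edge is used three times, so $l''=l$.

Thus $l$ and $l'$ follow the same path in opposite directions. No other letter uses these edges, so their inner arcs must agree. This means that $l'=l^*$, and the resulting weight is one. The remaining letters $y$ are paired among themselves. Finally, a word follows a simple path exactly when none of its letters are paired together. The contributing walks are therefore in bijection with the noncrossing pairings described above, which proves (29).

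*Convergence.* For a finite combination $B=\sum c_wU_w\in\mathcal H$, put $I_B=\sum c_wI_w$. We write $X_n\rightsquigarrow X$ if, for every $\epsilon>0$, there is such a $B$ with $\|X-B\|<\epsilon$ and $\mathbb P(\|X_n-I_B\|_n>\epsilon)\to0$.

A diagonal argument shows that every $X$ is a limit. Linear combinations are preserved, and (28) gives the statement about $\mathcal P_\Omega$. By (29), the spectral law of $I_B$ converges, with all moments, to the compactly supported law of $B$. This gives the statements about norms and traces.

If $f$ is an odd polynomial, then $f(B)$ is again a finite combination, and (29) gives $\|f(I_B)-I_{f(B)}\|_n\to0$. For an odd Lipschitz $f$, first replace $X_n,X$ by $I_B,B$ using the Lipschitz inequality. Then approximate $f$ by an odd polynomial on the spectrum of $B$.

Finally, the matrix in A1 is invariant in law under left and right orthogonal transformations. We may therefore couple it with $Y$ so that the two have the same ordered singular vectors. By convergence of quantiles, its distance from $f(Y)$ tends to $\|g(y)-f(y)\|$ for every odd polynomial $f$. Hence it converges to $M$. □

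## B. PROOF OF LEMMA 3.1

Let $q_\pm$ be the positive and negative spectral projections of $M$. They have trace $\rho/2$, and $\|M-q_++q_-\|_\infty=o(1)$.

If a projection $f$ of trace $\theta$ is free from $q$, the spectrum of $qfq$ on the range of $q$ lies between the numbers

$$\theta+\rho-2\theta\rho\pm2\sqrt{\theta(1-\theta)\rho(1-\rho)},$$

apart from an atom at $0$ if $\theta<\rho$ and an atom at $1$ if $\theta>1-\rho$ [17]. Thus $\|qfq-\theta q\|_\infty\le2\sqrt\rho$.

Integrating over spectral projections we obtain, in operator norm and uniformly for $z$ away from $[-2\sqrt t,2\sqrt t]$,

$$\Sigma:=q(z-W)^{-1}q=q/\omega+o(1),\qquad\text{where }z=\omega+t/\omega,\quad|\omega|>\sqrt t.$$

The operator $z-M-W$ is invertible if $q-\Sigma M$ is invertible on the range of $q$. This holds away from $\omega=\pm1$, that is, away from $z=\pm(1+t)$, which locates the spectrum. Moreover,

$$q(z-M-W)^{-1}q=(q-\Sigma M)^{-1}\Sigma=\sum_\pm\frac{q_\pm}{\omega\mp1}+o(1),\qquad\frac1{\omega-1}=\frac{1-t}{z-1-t}+\frac t{\omega-t}.$$

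Cauchy's formula around $\pm(1+t)$ gives

$$qe_\pm q=(1-t)q_\pm+o(1),\qquad q_\pm T_\pm q_\pm=\frac t{1-t}q_\pm+o(1).\tag{30}$$

In particular $\|e_\pm q_\mp\|_\infty=o(1)$.

Since $\pm e_\pm Me_\pm\ge(1+t-2\sqrt t-o(1))e_\pm$, the operator $e_\pm q_\pm e_\pm$ is invertible on the range of $e_\pm$. The polar decomposition of $e_\pm q_\pm$ and (30) now give $\operatorname{tr}e_\pm=\rho/2$ and $e_\pm q_\pm e_\pm=(1-t)e_\pm+o(1)$. This proves (a) and (b). It also gives

$$\langle M_{\rm off},\mathcal LM\rangle=2\sum_\pm\operatorname{tr}(e_\pm MT_\pm M)=(2t+o(1))\rho.$$

A unit $S\in\mathcal C$ orthogonal to $W$ is free from the algebra generated by $M$ and $W$. For $B,B'$ in that algebra, $\operatorname{tr}(BS)=0$ and $\operatorname{tr}(BSB'S)=\operatorname{tr}B\operatorname{tr}B'$. The Cauchy transform $1/\omega$ and its derivative at $z=1+t$ give $\operatorname{tr}T_\pm\to1$ and $\operatorname{tr}T_\pm^2\to1/(1-t)$. The rest of (c) follows.

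For (d), write $N=f(M+W)$, with $f$ locally constant near the spectrum. The derivative multiplies $S$ by the divided difference of $f$ in the left and right spectral variables. This difference is bounded, and it vanishes when both variables lie in the central part. Hence the derivative has norm

$$O(\|S-e^\perp Se^\perp\|)=O(\sqrt\rho).$$

For $S\perp W$, freeness shows that its squared norm is the integral of the squared divided difference against two independent copies of the law of $M+W$. This integral is $(2/(1-t)+o(1))\rho$. □

## C. PROOF OF LEMMA 4.1

*Equation (4).* Every solution satisfies $ap<1$. Indeed, $p\le3\gamma/2$, so $ap\ge1$ would give

$$a\Lambda=\gamma ap(1+ax)\ge\gamma(p+x)/p>2/3.$$

For fixed $a$, the derivative of the left side of (4) with respect to $x$ is

$$\gamma ap-(\gamma+2\beta\delta)(1+ax),$$

which is therefore negative at every solution. The left side equals $1+\beta/2$ at $x=0$ and vanishes at $x=1$. Existence, uniqueness and continuity follow.

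If $x=0$, then $\ell\ge1+t$ and $a\ell\le2/3$. The graph $\Gamma$ is then strongly monotone with constant $1/3$, and all assertions are immediate.

If $x>0$, then $\ell=p(1+ax)$. The positive branch of $\Gamma$ is

$$y(z)=z+p\,\frac{1+ax}{1+az},$$

and it satisfies

$$y(x)=1+t,\qquad\frac{y(z)-y(x)}{z-x}=1-\frac{ap}{1+az}\ge1-ap.\tag{31}$$

This proves (b) for $(z^*,y^*)=(x,1+t)$ and $z\ge0$. For $z<0$, use $1+t-y\ge x-z$. The point $-(x,1+t)$ is symmetric. The remaining case of (b) follows from (a) and $|y|\ge|z|$. All constants are uniform by compactness.

By (31), it remains to prove that $y(z)>2\sqrt t$ on $[0,x]$.

*A sufficient condition.* Put $k=a\ell$, $j=\min\{1,k^{-1/2}\}$ and $m=j(2-j)$. Then $\min_{z\ge0}y(z)=m\ell$, and $\ell$ is the positive root of $\ell^2=p\ell+kpx$. It is therefore enough to show that

$$m\Big(\frac{2p}{\sqrt t}+km\,\frac{px}t\Big)>4.\tag{32}$$

*Case $a\Lambda=2/3$.* Here $k=2/(3\gamma)$ and $km\ge2/3$. Both $p/\sqrt t$ and $p/t$ decrease in $t$ for $t\le\delta$. Replacing $t$ by its upper bound $\delta^2/(2\gamma)$, we see that the parenthesis in (32) is at least

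$$(2\gamma+\delta)\sqrt{2/\gamma}+km(1-\delta)(1+2\gamma/\delta).$$

For $\delta\le\gamma$, the derivative of this expression in $\delta$ is at most $\sqrt{2/\gamma}-\frac23(1+2/\gamma)<0$. We may therefore put $\delta=\gamma$, and the left side of (32) is at least

$$m\big(3\sqrt{2\gamma}+m(2/\gamma-2)\big).$$

If $k\le1$, this is at least $3\cdot9^{1/3}-2>4$, by the arithmetic-geometric mean inequality. If $k>1$, then $\gamma=2j^2/3$, and it equals

$$(2-j)\big(2\sqrt3\,j^2+(2-j)(3-2j^2)\big)>(2-j)(3+j^2)\ge4.$$

*Case $a=\bar a$.* The hypothesis reads $(1+\bar a)^2>2\beta/(1-\beta)$. For fixed $x$ and $z\le x$, $y(z)$ is nondecreasing in $a$, so we may lower $a$ when convenient. There are three subcases.

1. Suppose that $k\le1$. We need $1+\bar ax>2\sqrt t/p$. The function
$$\frac{2\sqrt t}p=\frac{2\sqrt{2\beta\gamma}}{3\gamma-(1-\beta)}$$
is a series in negative powers of $\gamma$ with positive coefficients, so it is convex in $x$. It is smaller than $1$ at $x=0$, and it equals $\sqrt{2\beta/(1-\beta)}<1+\bar a$ at $x=1$. The inequality follows.

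2. Suppose that $k>1$ and $p\ge4t$. Lower $a$ until $k=ap(1+ax)=1$. The left side of (32) is then at least $4\sqrt\delta+4x>4$.

3. Suppose that $p<4t$. This is equivalent to $2\beta/(1-\beta)>4/\delta$, so we may lower $a$ to $2/\sqrt\delta-1$. Then $\delta\le1/a\le\sqrt\delta$, and
$$y(z)\ge2\sqrt{p(x+1/a)}-1/a\ge2\sqrt p-\sqrt\delta.$$
Since $t\le\delta/2$, we have $2\sqrt p-2\sqrt t\ge(\sqrt6-\sqrt2)\sqrt\delta>\sqrt\delta$. Hence $y(z)>2\sqrt t$. □
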